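# A SHORT PROOF OF SPINGARN'S CHARACTERIZATION OF LOWER-$C^1$ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Spingarn proved that a locally Lipschitz function on $\mathbb R^n$ is lower-$C^1$ exactly when its generalized subdifferential is strictly submonotone. We derive both implications from the definitions, using Rademacher's theorem and no subdifferential calculus. An explicit formula gives a continuous modulus of submonotonicity, and one integration turns it into the required family of $C^1$ minorants.

**0. Introduction.** A convex function on $\mathbb R^n$ is the maximum of its affine minorants, and this can be seen by integrating the monotonicity inequality for its subgradients along rays. The purpose of this note is to prove the main theorem of Spingarn [9, Theorem 3.9] in the same way.

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $D$ be the set of points where it is differentiable. The *generalized subdifferential* of Clarke [4] is
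$$\partial f(x)=\operatorname{conv}\{y:\ \nabla f(x_j)\to y\text{ for some sequence }x_j\to x,\ x_j\in D\}.$$
A multifunction $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is *strictly submonotone* if, for every $\varepsilon>0$, every point has a neighborhood $V$ such that
$$\langle y-y',x-x'\rangle\ge-\varepsilon|x-x'|\qquad(x,x'\in V,\ y\in T(x),\ y'\in T(x')).\tag{0.1}$$
This is the lower limit condition of [9] written out. The function $f$ is *lower-$C^1$* if every point has a neighborhood $U$ on which
$$f(x)=\max_{s\in S}g(x,s),\tag{0.2}$$
where $S$ is compact and both $g$ and $\nabla_xg$ are continuous on $U\times S$. The theorem says that $f$ is lower-$C^1$ if and only if $\partial f$ is strictly submonotone.

Spingarn's route from (0.1) to (0.2) has three stages. Lebourg's mean value theorem [8] gives an approximate subgradient inequality. Covering arguments make its error term uniform. A smoothing lemma then majorizes the error by a $C^1$ function. For the converse he uses the smoothing lemma again, together with Clarke's formula for the subdifferential of a maximum.

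Later work allows these stages to be shortened. Daniilidis and Georgiev [5, Theorem 2] showed that strict submonotonicity of $\partial f$ at a point, the approximate subgradient inequality, and approximate convexity are equivalent; see also Daniilidis, Luke and Tam [6, Theorem 4.6]. Cannarsa and Sinestrari [3, Chapter 3] smooth a modulus by repeated averaging, and represent semiconcave functions with a general modulus as minima of $C^1$ functions. Duda and Zajíček [7] obtain related representations in superreflexive spaces. The shortest earlier argument that we know combines [5] and [3], and it still passes through all three stages.

Here the modulus is attached to the gradients before any inequality for $f$ is derived. It is defined in §I as the maximum of a continuous function over a compact set, so it is uniform and continuous from the start. In §II, a single integration both yields the subgradient inequality and makes its error term $C^1$. Thus no covering argument, smoothing lemma or nonsmooth mean value theorem is needed. In the converse, the vanishing of a gradient at a minimum replaces Clarke's formula.

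Several ingredients are borrowed. Minorants of the form "affine minus radial", indexed by pairs consisting of a point and a subgradient, are Spingarn's. Integrating along almost every line, and passing to the limit from points of differentiability, are standard devices found in [4] and [3]. Remainders $\int_0^r\omega$ are familiar in the theory of $C^{1,\omega}$ functions; see Azagra, Le Gruyer and Mudarra [1]. The weight in (1.2) below is a variant of the weight $\min(1,t/d)$ used to regularize functions in interpolation theory (Bergh and Löfström [2]). Our contribution is formula (1.2) and the arrangement of the proof that it permits.

We use Rademacher's theorem, which says that $\mathbb R^n\setminus D$ has measure zero, Fubini's theorem, and the fundamental theorem of calculus for Lipschitz functions of one variable. We also use the following elementary fact.

(M) *If $K$ is a nonempty compact space and $h:X\times K\to\mathbb R$ is continuous, then $x\mapsto\max_{p\in K}h(x,p)$ is continuous.*

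We write $a_+=\max(a,0)$.

**I. A modulus of submonotonicity.** The hypothesis (0.1) enters only through the continuity of one function.

(1.1) LEMMA. *Let $S$ be a nonempty compact subset of the graph of a strictly submonotone multifunction. Put $\omega(0)=0$ and*
$$\omega(t)=\max_{(z,y),\,(z',y')\in S}\ \frac{2t\,\langle y-y',z'-z\rangle_+}{t^2+|z'-z|^2}\qquad(t>0).\tag{1.2}$$
*Then $\omega$ is continuous on $[0,\infty)$, and*
$$\langle y',u\rangle\ge\langle y,u\rangle-\omega(t)\tag{1.3}$$
*whenever $t>0$, $|u|=1$, and $(z,y)$ and $(z+tu,y')$ belong to $S$.*

PROOF. Regard the quotient in (1.2) as a function on $[0,\infty)\times S\times S$, with the value $0$ where the denominator vanishes, that is, where $t=0$ and $z=z'$. Given $\varepsilon>0$, by (0.1) each such point has a neighborhood on which
$$0\le 2t\,\langle y-y',z'-z\rangle_+\le 2\varepsilon t\,|z'-z|\le\varepsilon\,(t^2+|z'-z|^2).$$
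So the quotient is continuous at these points, as it plainly is at all others. It vanishes when $t=0$, and (M) shows that $\omega$ is continuous on $[0,\infty)$. For $z'=z+tu$ the quotient equals $\langle y-y',u\rangle_+$, which gives (1.3). $\square$

**II. Lower-$C^1$ functions.** It remains to integrate (1.3) and to prove the converse.

(2.1) THEOREM (Spingarn). *A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is lower-$C^1$ if and only if $\partial f$ is strictly submonotone.*

PROOF. ($\Leftarrow$) Let $U$ be any open ball, and let $S$ be the closure of
$$\{(z,\nabla f(z)):z\in U\cap D\}.$$
Since $\nabla f$ is bounded on $U\cap D$, the set $S$ is compact. It lies in the graph of $\partial f$ by the definition of $\partial f$. Its projection on the first factor is $\overline U$, because $D$ is dense.

Take $\omega$ from Lemma 1.1, and for $s=(z,y)\in S$ define
$$g(x,s)=f(z)+\langle y,x-z\rangle-\int_0^{|x-z|}\omega(t)\,dt.$$
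Since $\omega$ is continuous and $\omega(0)=0$, we have
$$\nabla_xg(x,s)=y-\omega(|x-z|)\,\frac{x-z}{|x-z|},$$
with the last term read as $0$ when $x=z$, and both $g$ and $\nabla_xg$ are continuous on $\mathbb R^n\times S$.

Fix $s=(z,y)\in S$. By Rademacher's theorem, and Fubini's theorem in polar coordinates about $z$, almost every unit vector $u$ satisfies $z+tu\in D$ for almost every $t>0$. Let $u$ be such a vector, and let $x=z+ru\in U$ with $r>0$. Then $z+tu\in U$ for $0<t\le r$, so (1.3) applies with $y'=\nabla f(z+tu)$ for almost all these $t$. Therefore
$$f(x)=f(z)+\int_0^r\langle\nabla f(z+tu),u\rangle\,dt\ \ge\ f(z)+\int_0^r\big(\langle y,u\rangle-\omega(t)\big)\,dt=g(x,s).$$
These points $x$ are dense in $U$, so $f\ge g(\cdot,s)$ on $U$ by continuity. Finally, each $x\in U$ is the first component of some $s\in S$, and for that index $g(x,s)=f(x)$. This proves (0.2).

($\Rightarrow$) Suppose that (0.2) holds on a neighborhood $U$ of $\bar x$, and let $\varepsilon>0$. By (M), there is an open ball $V\subset U$ about $\bar x$ on which
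$$\max_{s\in S}|\nabla_xg(x,s)-\nabla_xg(\bar x,s)|\le\varepsilon/4.$$
Let $x\in V\cap D$, and choose $s$ with $g(x,s)=f(x)$. The function $f-g(\cdot,s)$ has a local minimum at $x$, so $y=\nabla f(x)$ equals $\nabla_xg(x,s)$. Hence $\nabla_xg(\cdot,s)$ stays within $\varepsilon/2$ of $y$ on $V$. For every $x'\in V$, the inequality $f(x')\ge g(x',s)$ and the ordinary mean value theorem now give
$$f(x')\ge f(x)+\langle y,x'-x\rangle-\tfrac{\varepsilon}{2}|x'-x|.\tag{2.2}$$
For fixed $x'$, this inequality is preserved under limits in $(x,y)$ and under convex combinations in $y$. It therefore holds for all $x\in V$ and $y\in\partial f(x)$. Given also $y'\in\partial f(x')$, add to (2.2) the same inequality with $(x,y)$ and $(x',y')$ interchanged. The result is (0.1) for $T=\partial f$. $\square$
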